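# The Worst-Case Estimation Error of Maximizing Sensing Mutual Information with Random Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** With deterministic signals and no receive correlation, the precoder that maximizes the sensing mutual information (SMI) also minimizes the mean-square error (MSE). This paper determines how much of that equivalence survives with random signals. We consider a Gaussian target response with Kronecker correlation of transmit rank at most $K$, i.i.d. Gaussian symbols over $N>K$ frames, and data-independent precoders. We study the ratio of the MSE of the SMI-maximizing precoder to the least achievable MSE, in the worst case over correlations and signal-to-noise ratios. Without receive correlation, this ratio equals an explicit function $\gamma(K/N)$ up to a factor $(1+1/(N-K))^3$. The function satisfies $\gamma(1/2)\approx1.014$, but diverges as $\frac13(1-K/N)^{-1/3}$. In the same setting, a closed-form precoder attains the least MSE up to the same factor. With receive correlation of rank at most $L\le K$, the worst ratio is $\min\{L^{2/3}\omega^{1/3},\sqrt{L\omega}\}$ up to absolute constants, where $\omega=N/(N-K)$.

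## I. Introduction

Integrated sensing and communication (ISAC) systems probe targets with signals that carry data and are therefore random. Xie *et al.* [1] derived a large-system formula for the SMI with such signals and designed a precoder that maximizes it. The sensing receiver, however, has to estimate the target response. One reason for using SMI, recalled in [1], is the theorem of Yang and Blum [2] that a single deterministic waveform both maximizes the mutual information and minimizes the MSE.

That equivalence is known to fail in colored noise [3]. For random signals, the loss in the Cramér–Rao bound was studied in [4], and a rate-distortion lower bound on the MSE was given in [5]. The journal version [6] of [1] derived a large-system formula for the MSE and related SMI to the log-determinant of the error covariance. Lu *et al.* [7] minimized the MSE numerically and observed that water-filling is suboptimal. To our knowledge, neither a guarantee nor a worst-case lower bound is available for the MSE of the SMI-oriented precoder relative to the optimum.

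This paper asks by what factor the MSE of that precoder can be improved. Without receive correlation, which is the setting of [2], we find the factor asymptotically exactly and give a precoder that realizes the improvement. For the full Kronecker model of [1], we find it up to absolute constants. The results concern the exact SMI and MSE at every finite size with $N>K$.

Section II gives the model. Section III states the worst-case ratios, and Section IV gives the improved precoder. Section V evaluates the bounds, and Section VI concludes. The proofs are in the appendices.

## II. System Model

We use the model of [1] and write $N$ for the number of frames, denoted there by $N_S$. The receiver knows $\mathbf S$ and observes
$$\mathbf Y=\mathbf H\mathbf F\mathbf S+\mathbf N .$$
The entries of $\mathbf S\in\mathbb C^{K\times N}$ are i.i.d. $\mathcal{CN}(0,1/N)$, and those of $\mathbf N$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$. The precoder $\mathbf F\in\mathbb C^{N_T\times K}$ does not depend on $\mathbf S$ and satisfies $\|\mathbf F\|_{\rm F}^2\le P$. The target response is
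$$\mathbf h=\mathrm{vec}(\mathbf H^{\rm H})\sim\mathcal{CN}(\mathbf 0,\mathbf R_R\otimes\mathbf R_T),\qquad \operatorname{rank}\mathbf R_T\le K,\quad \operatorname{rank}\mathbf R_R\le L .$$

The SMI is $I=I(\mathbf h;\mathbf Y|\mathbf S)$, and the MSE is $J=\mathbb E\|\mathbf h-\mathbb E[\mathbf h|\mathbf Y,\mathbf S]\|^2$. Let $\mathbf F_{\rm SMI}$ maximize $I$. We study
$$\Gamma_L(K,N)=\sup\frac{J(\mathbf F_{\rm SMI})}{\min_{\mathbf F}J(\mathbf F)},$$
where the supremum is over array sizes, $P$, $\sigma^2$, and nonzero $\mathbf R_T,\mathbf R_R$ of the allowed ranks.

We call the receiver *white* if the nonzero eigenvalues of $\mathbf R_R$ are equal. Then $I$ and $J$ are multiples of their rank-one versions, so the worst ratio for white receivers is $\Gamma_1$.

Throughout, $N>K$ and
$$d=N-K,\qquad \theta=\frac d{d+1}\ge\frac12,\qquad \omega=\frac Nd .$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Our upper bounds increase with $K$ and $L$, so we may take the ranks to be exactly $K$ and $L$.

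Let $r_1\ge\dots\ge r_K$ and $\lambda_1,\dots,\lambda_L$ be the nonzero eigenvalues of $\mathbf R_T$ and $\mathbf R_R$. Let $\mathbf U$ hold the corresponding eigenvectors of $\mathbf R_T$, and put
$$\boldsymbol\Phi=\frac{\mathbf U^{\rm H}\mathbf F\mathbf F^{\rm H}\mathbf U}{P},\qquad a_{ij}=\frac{N\sigma^2}{Pr_i\lambda_j},\qquad \mathbf A_j=\mathrm{diag}(a_{1j},\dots,a_{Kj}).$$
The feasible set is $\{\boldsymbol\Phi\succeq0:\operatorname{tr}\boldsymbol\Phi\le1\}$. We call $i$ a *direction* and $j$ a *mode*.

Let $\mathbf G\in\mathbb C^{K\times N}$ have i.i.d. $\mathcal{CN}(0,1)$ entries. Measuring $J$ in units of $N\sigma^2/P$, unitary invariance gives $I=\sum_jI_j$ and $J=\sum_j\operatorname{tr}\mathbf E_j$, where
$$I_j=\mathbb E\log\big|\mathbf I+\mathbf G^{\rm H}\mathbf A_j^{-1/2}\boldsymbol\Phi\mathbf A_j^{-1/2}\mathbf G\big|,\qquad \mathbf E_j=\mathbb E\big(\mathbf A_j+\boldsymbol\Phi^{1/2}\mathbf G\mathbf G^{\rm H}\boldsymbol\Phi^{1/2}\big)^{-1}. \tag{1}$$

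## III. Estimation Error of SMI-Oriented Precoding

### A. Finite-size approximation of the MSE

Fix one mode and drop its index. Define
$$p_i=\Phi_{ii},\qquad D_i=[\mathbf E]_{ii},\qquad x_i=1-a_iD_i\in[0,1),\qquad n=N-\sum_ix_i=d+\sum_ia_iD_i .$$
One may read $x_i$ as the number of frames consumed by direction $i$, and $n$ as the number left over.

**Proposition 1.** Let $N>K$.

(a) If $\boldsymbol\Phi\succeq0$ is diagonal, then so is $\mathbf E$, and there are numbers $q_i$ such that
$$\frac1{D_i}=a_i+q_ip_i,\qquad \frac{\partial I}{\partial p_i}=q_iD_i,\qquad \theta n\le q_i\le\min\{n/\theta,N\}. \tag{2}$$

(b) For diagonal $\boldsymbol\Phi$, let $\bar n$ be the positive solution of $\bar n=d+\sum_ia_i/(a_i+\bar np_i)$, and put $\bar D_i=1/(a_i+\bar np_i)$. Then
$$\theta^2\bar D_i\le D_i\le\theta^{-2}\bar D_i . \tag{3}$$

(c) Every feasible $\boldsymbol\Phi$, diagonal or not, satisfies
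$$\sum_i\frac{x_i}{D_i}\le\frac n\theta,\qquad D_i\ge\frac1{a_i+Np_i}. \tag{4}$$

*Proof:* See Appendix A. ∎

The quantity $\bar D_i$ is the large-system approximation used in [6]. The proof combines the leave-one-out analysis of linear receivers [8] with the Brascamp–Lieb inequality [9]. Its error factor does not depend on the signal-to-noise ratio or the correlations, which allows us to take a supremum over them.

### B. The SMI-oriented precoder

The next lemma adapts known properties of capacity-achieving covariances [10], [11] to a sum over modes.

**Lemma 1.** The SMI has a unique maximizer $\boldsymbol\Phi$. It is diagonal, with $p_1\ge\dots\ge p_K$ and $\sum_ip_i=1$. With $\kappa=\sum_{i,j}x_{ij}$, it satisfies
$$\sum_jq_{ij}D_{ij}\le\kappa\quad\text{(with equality if }p_i>0),\qquad \kappa p_i=\sum_jx_{ij}. \tag{5}$$

*Proof:* By (1), $I$ is strictly concave and strictly increasing in $\boldsymbol\Phi$. It is also invariant under conjugation by diagonal unitaries. Hence the maximizer is unique and diagonal, with unit trace. The optimality conditions and the identity $x_{ij}=p_iq_{ij}D_{ij}$ give (5), and summing over $i$ identifies the multiplier $\kappa$.

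The SMI is a symmetric function of $t_i=p_ir_i$. If $r_i>r_l$ and $t_i<t_l$, swapping $t_i$ and $t_l$ would save power. If $r_i=r_l$, uniqueness gives $t_i=t_l$. Thus $t_1\ge\dots\ge t_K$.

The determinants in (1) are polynomials in $(t_i)$ with nonnegative coefficients, so $I$ is convex in $(\log t_i)$. The partial derivatives of a symmetric convex function are ordered like its arguments. Here these derivatives are $\kappa p_i$, which orders the positive $p_i$. ∎

### C. White receiver

For $0\le\beta<1$, define the increasing function $\gamma$ by
$$\frac1{\gamma(\beta)}=1-\max_{0\le z\le1}\;z(1-z)\left(\frac1{\sqrt{1-\beta z}}-1\right)^2 . \tag{6}$$

**Proposition 2.** For all $1\le K<N$,
$$\theta^{3}\,\gamma(K/N)\le\Gamma_1(K,N)\le\theta^{-2}\,\gamma(K/N). \tag{7}$$
Moreover, $\gamma(\beta)=1+\frac{27}{1024}\beta^2+O(\beta^3)$ as $\beta\to0$, and $\gamma(\beta)\sim\frac13(1-\beta)^{-1/3}$ as $\beta\to1$.

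*Proof:* See Appendix B. ∎

Thus $\Gamma_1(K,N)/\gamma(K/N)\to1$ whenever $N-K\to\infty$. This includes the regime $N/K=c>1$ of [1]. At $N=K+1$, the ratio has order $K^{1/3}$, whereas with deterministic signals it equals one.

The lower bound uses a target with only two distinct eigenvalues. The SMI-oriented precoder roughly equalizes the errors of all directions, and the weak directions then consume spare frames. Switching them off reduces the error in every strong direction.

### D. Effect of the receive correlation

**Proposition 3.** For all $1\le L\le K<N$,
$$\Gamma_L(K,N)\asymp\min\left\{L^{2/3}\omega^{1/3},\ \sqrt{L\omega}\right\}. \tag{8}$$

*Proof:* See Appendix C. ∎

For $N\ge2K$, the order is $\sqrt L$, however many frames are used. Signal randomness multiplies this by $\min\{L^{1/6}\omega^{1/3},\omega^{1/2}\}$.

The model of [1] allows $L=K$. Since $\omega\le K+1$, its worst ratio is
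$$\Gamma_K(K,N)\asymp\sqrt{\frac{KN}{N-K}},$$
which has order $K$ at $N=K+1$. Smaller ranks are allowed in the supremum, so the lower bounds for $K=N-1$ also hold for $K=N$. We prove no upper bound at $K=N$.

### E. Maximizing the large-system formula

The algorithm of [1] is applied to an approximation of $I$, which in our notation is
$$\bar I=\sum_j\min_{n>0}\Big\{\log\big|\mathbf I+n\mathbf A_j^{-1}\boldsymbol\Phi\big|+n-N-N\log\frac nN\Big\}.$$
Its maximizers are diagonal by Hadamard's inequality, and the inner minima are attained at $\bar n_j$. Hence (2) and (5) hold with $\bar D_{ij}$ in place of $D_{ij}$ and with $q_{ij}=n_j=\bar n_j$. In this case (5) directly implies $p_1\ge\dots\ge p_K$.

These are the only properties of the SMI-oriented precoder used in Appendices B and C. By (3), Propositions 2 and 3 therefore also hold for the maximizer of $\bar I$, with each bound weakened by at most a factor $\theta^{-2}$.

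## IV. MSE-Oriented Precoding Design

For a white receiver, the improvement in Proposition 2 is available in closed form. For $\nu>0$, put
$$y_i=\max\big\{a_i,\sqrt{(\nu-a_i)^+}\big\}.$$
Choose $\nu$ and the powers by
$$\sum_i(y_i-a_i)\Big(1+\frac1{y_i}\Big)=N,\qquad p_i=\frac{y_i-a_i}{\sum_l(y_l-a_l)}. \tag{9}$$
The first sum is continuous and nondecreasing in $\nu$ and ranges from $0$ to $\infty$, so $\nu$ can be found by bisection.

**Proposition 4.** For a white receiver and $N>K$, the precoder $\mathbf F^\star=\sqrt P\,\mathbf U\,\mathrm{diag}(\sqrt{p_i})$ given by (9) satisfies
$$J(\mathbf F^\star)\le\theta^{-3}\min_{\mathbf F}J(\mathbf F).$$

*Proof:* See Appendix D. ∎

Here $y_i$ is the target posterior precision of direction $i$. The SMI-oriented precoder makes this precision nearly constant over the active directions. In (9), it is lower for active directions with smaller prior variance.

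## V. Numerical Result

The table evaluates (6). No simulation is involved.

| $K/N$ | 0.5 | 0.75 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|---|
| $\gamma(K/N)$ | 1.014 | 1.06 | 1.18 | 1.89 | 3.61 |

In a large system with a white receiver and $N\ge2K$, the MSE of the SMI-oriented precoder exceeds the optimum by at most about 1.4%. At $K=990$ and $N=1000$, (7) places the worst ratio between 1.4 and 2.3. Our lower-bound constructions use widely separated eigenvalues, so they describe worst cases rather than typical scenes.

## VI. Conclusion

For Gaussian signals with $N>K$, we determined how far the MSE of SMI-oriented precoding can be improved by data-independent precoders. With a white receiver, the Yang–Blum equivalence holds approximately at moderate load and fails according to a cube-root law as $K/N\to1$. An explicit precoder reduces this loss to a factor of at most $\theta^{-3}$. With receive correlation, the worst loss grows to order $K$ at $N=K+1$.

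## Appendix A: Proof of Proposition 1

We use the following form of the Brascamp–Lieb inequality.

**Lemma 2** ([9]; see [12] for convex domains). Let $e^{-V}$ be a probability density on an open convex subset of a Euclidean space, with $V\in C^2$ and $\nabla^2V\succ0$. Then every smooth bounded $f$ satisfies
$$\operatorname{Var}f\le\mathbb E\langle\nabla f,(\nabla^2V)^{-1}\nabla f\rangle .$$

**Part (a).** The matrix $\mathbf E$ is diagonal because the law of $\mathbf G$ is invariant under phase rotations of its rows $\mathbf g_l^{\rm H}$. Let
$$\mathbf M=\Big(\mathbf I_N+\sum_l\frac{p_l}{a_l}\mathbf g_l\mathbf g_l^{\rm H}\Big)^{-1}.$$
Let $\mathbf M_i$ be the same matrix with the term $l=i$ omitted, and put $\xi=\mathbf g_i^{\rm H}\mathbf M_i\mathbf g_i$. The Schur complement formula gives
$$D_i=\mathbb E\frac1{a_i+p_i\xi},\qquad \frac{\partial I}{\partial p_i}=\mathbb E\frac{\xi}{a_i+p_i\xi}.$$
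Define $q_i$ as the second quantity divided by the first. Both identities in (2) follow.

The first integrand is nonincreasing in $\xi$ and the second is increasing. Chebyshev's association inequality therefore gives
$$1/\mathbb E\xi^{-1}\le q_i\le\mathbb E\xi .$$
Also $\mathbb E\operatorname{tr}\mathbf M=d+\sum_la_lD_l=n$, and $0\le\operatorname{tr}\mathbf M_i-\operatorname{tr}\mathbf M\le1$ by interlacing. Hence $n\le\mathbb E\xi\le\min\{n+1,N\}$. Since $n\ge d$, we have $n+1\le n/\theta$. It remains to show that
$$\mathbb E\xi\cdot\mathbb E\xi^{-1}\le1+1/d. \tag{10}$$

Let $\mu_l\in(0,1]$ be the eigenvalues of $\mathbf M_i$. At least $d+1$ of them equal one, so $Z=\operatorname{tr}\mathbf M_i-1\ge d$. Put $\bar Z=\mathbb EZ$. Since $1+s\mu\ge(1+s)^\mu$ for $\mu\in[0,1]$,
$$\mathbb E[\xi^{-1}|\mathbf M_i]=\int_0^\infty\prod_l(1+s\mu_l)^{-1}\,ds\le\frac1Z .$$

Let $\mathbf W$ be the Gram matrix of the $K'\le K-1$ vectors $\sqrt{p_l/a_l}\,\mathbf g_l$ with $l\ne i$ and $p_l>0$. Then
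$$Z=N-K'-1+\operatorname{tr}(\mathbf I+\mathbf W)^{-1}.$$
If $K'=0$, then $Z$ is constant. Otherwise $\mathbf W$ has a complex Wishart density $e^{-V}$ on the positive definite cone, where $V$ is $-(N-K')\log|\mathbf W|$ plus an affine function. The inverse Hessian of $V$ is the map $\mathbf X\mapsto\mathbf W\mathbf X\mathbf W/(N-K')$, and $\nabla Z=-(\mathbf I+\mathbf W)^{-2}$. Since $N-K'\ge d+1\ge2$, Lemma 2 gives
$$\operatorname{Var}Z\le\tfrac12\mathbb E\operatorname{tr}\mathbf W^2(\mathbf I+\mathbf W)^{-4}\le\tfrac12\mathbb E\operatorname{tr}(\mathbf I+\mathbf W)^{-1}\le\tfrac12(\bar Z-d).$$

Now take expectations in the identity
$$\frac1Z=\frac1{\bar Z}-\frac{Z-\bar Z}{\bar Z^2}+\frac{(Z-\bar Z)^2}{\bar Z^2Z}$$
and use $Z\ge d\ge1$. This yields
$$(\bar Z+1)\,\mathbb E\frac1Z\le1+\frac1{\bar Z}+\frac{\bar Z+1}{2\bar Z}\Big(\frac1d-\frac1{\bar Z}\Big)\le1+\frac1d .$$
As $\mathbb E\xi=\bar Z+1$, this proves (10).

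**Part (b).** We have $n=d+\sum_ia_i/(a_i+q_ip_i)$. If $\theta n>\bar n$, then every $q_i>\bar n$, so $n\le\bar n$, a contradiction. In the same way, $n/\theta<\bar n$ is impossible. Thus $\theta^2\bar n\le q_i\le\theta^{-2}\bar n$, which gives (3).

**Part (c).** Apply (a) to the pair $(\mathbf I,\mathbf A^{-1/2}\boldsymbol\Phi\mathbf A^{-1/2})$ in an eigenbasis of the second matrix. The error matrix of this pair is $\mathbf A^{1/2}\mathbf E\mathbf A^{1/2}$, so $n$ is unchanged. We obtain $\mathbf E^{-1}-\mathbf A\preceq\min\{n/\theta,N\}\,\boldsymbol\Phi$. Since $[\mathbf E^{-1}]_{ii}\ge1/D_i$,
$$\frac{x_i}{D_i}=\frac1{D_i}-a_i\le\min\{n/\theta,N\}\,p_i .$$
Both claims in (4) follow. ∎

## Appendix B: Proof of Proposition 2

Unprimed quantities belong to the SMI-oriented precoder, and primed quantities to a competing feasible precoder. There is one mode, so $n=N-\kappa$. Put $w=(N-\kappa)/\kappa$. By (2) and (5),
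$$D_i\le\frac1{\theta w}\ \text{ for all }i,\qquad D_i\ge\frac\theta w\ \text{ if }p_i>0. \tag{11}$$

**A scalar inequality.** For $0\le b\le m\le K$ and $0<k<m$, define
$$\Psi_m(b,k)=\frac1m\left[\frac{b^2(N-k)}{k(N-b)}+\frac{(m-b)^2}{m-k}\right].$$
Put $\chi=(1-b/N)^{-1/2}$ and $z=b/m$. The first term in the bracket equals $b^2\chi^2/k-b(\chi^2-1)$. By the Cauchy–Schwarz inequality,
$$\Psi_m(b,k)\ge(z\chi+1-z)^2-z(\chi^2-1)=1-z(1-z)(\chi-1)^2=:\psi_m(b). \tag{12}$$
For $0<b<m$, equality holds at $k=mb\chi/(b\chi+m-b)$, which lies in $[b,m)$. By (6), $\min_b\psi_m(b)=1/\gamma(m/N)$.

We will also use the form
$$\psi_K(b)=1-U(b)\Big(1-\frac d{N-b}\Big),\qquad U(b)=\frac{Nb}{K^2}\Big(1-\sqrt{1-b/N}\Big)^2 . \tag{13}$$
The function $U$ is increasing, and $0\le U\le1$ on $[0,K]$. In particular $\psi_K>0$.

**Upper bound.** Put $c_i=1$ if $p_i>0$, and $c_i=\min\{1,w/a_i\}$ otherwise. Let $m=\sum_ic_i\in(\kappa,K]$.

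If $p_i>0$, then $a_i=(1-x_i)/D_i\le(1-x_i)w/\theta$ by (11). If $p_i=0$, then $x_i=0$, $D_i=1/a_i$ and $c_i^2a_i\le c_iw$. In both cases $D_i\le c_i/(\theta w)$. Summing over $i$ gives
$$J\le\frac m{\theta w},\qquad \sum_ic_i^2a_i\le\frac{w(m-\kappa)}\theta . \tag{14}$$

For the competitor, let $b=\sum_ic_ix_i'$. Then $m-b=\sum_ic_ia_iD_i'$, and (4) gives $\sum_ic_i^2x_i'/D_i'\le(N-b)/\theta$. Write $D_i'=x_i'D_i'+a_iD_i'^2$ and apply the Cauchy–Schwarz inequality to each of the two resulting sums:
$$J'=\sum_ix_i'D_i'+\sum_ia_iD_i'^2\ge\theta\left[\frac{b^2}{N-b}+\frac{(m-b)^2}{w(m-\kappa)}\right].$$
Dividing by the bound on $J$ in (14) gives
$$\frac{J'}J\ge\theta^2\Psi_m(b,\kappa)\ge\frac{\theta^2}{\gamma(m/N)}\ge\frac{\theta^2}{\gamma(K/N)} .$$

**Lower bound.** Fix an integer $b\in[1,K-1]$. Let $k_0\in[b,K)$ give equality in (12) for $m=K$. Put $w_0=(N-k_0)/k_0$ and $\alpha=\theta w_0(K-k_0)$. For small $\varepsilon>0$, choose
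$$a_i=\varepsilon\quad(i\le b),\qquad a_i=\frac{\alpha-b\varepsilon}{K-b}\quad(i>b).$$
Then $\sum_ia_i=\alpha$ and every $a_i\le w_0$.

Suppose that $\kappa<k_0$. Then $w>w_0$, and (11) gives
$$K-\kappa=\sum_ia_iD_i<\frac{\alpha}{\theta w_0}=K-k_0,$$
a contradiction. Hence $w\le w_0$. Active directions therefore have $D_i\ge\theta/w_0$ by (11), and inactive ones have $D_i=1/a_i\ge1/w_0$. Thus $J\ge\theta K/w_0$.

The competitor puts power $1/b$ on each of the first $b$ directions. The inverse of a standard $b\times b$ complex Wishart matrix with $N$ degrees of freedom has mean $\mathbf I/(N-b)$, so
$$J'\le\frac{b^2}{N-b}+\frac{(K-b)^2}{\alpha-b\varepsilon}.$$
Letting $\varepsilon\to0$ gives $\Gamma_1\ge\theta^2/\Psi_K(b,k_0)=\theta^2/\psi_K(b)$. The bound $\Gamma_1\ge\theta^2/\psi_K(b)$ also holds for $b=K$, since $\psi_K(K)=1$.

Finally, let $b^*\in(0,K)$ minimize $\psi_K$, and take $b=\lceil b^*\rceil$. By (13),
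$$\psi_K(b)\le1-U(b^*)+U(b^*)\frac d{N-b}\le\frac{N-b^*}{N-b}\,\psi_K(b^*)\le\frac{\psi_K(b^*)}\theta .$$
This completes the proof of (7).

**Asymptotics.** As $\beta\to0$, the function maximized in (6) is $\beta^2z^3(1-z)/4+O(\beta^3)$, and $\max_z z^3(1-z)=27/256$.

For $\eta=1-\beta\to0$, put $s^2=1-\beta z\in[\eta,1]$. As in (13),
$$\frac1{\gamma(\beta)}=\min_s\Big[1-U+\frac{U\eta}{s^2}\Big],\qquad U=\frac{(1-s^2)(1-s)^2}{\beta^2}=1-2s+O(s^2).$$
The choice $s=\eta^{1/3}$ gives $(3+o(1))\eta^{1/3}$. A minimizer must therefore have $U\to1$, and hence $s\to0$. Its value is $(2s+\eta/s^2)(1+o(1))\ge(3+o(1))\eta^{1/3}$. ∎

## Appendix C: Proof of Proposition 3

Primes again denote a competitor. We use $n_j/2\le q_{ij}\le2n_j$ and $n_j\ge d$ throughout. By (5),
$$\sum_jD_{ij}\le\frac{2\kappa}d,\qquad p_i\le\frac L\kappa,\qquad B:=\frac\kappa N\le L. \tag{15}$$

### 1) Upper bound

*Step 1: a bound on every competitor.* By (2), $x_{ij}a_{ij}\le Np_i$. Together with $x_{ij}\le1$ and (4), this gives $D_{ij}'\ge x_{ij}/(N(p_i+p_i'))$ whenever $p_i>0$. Using (5), (15) and the Cauchy–Schwarz inequality,
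$$J'\ge\frac\kappa N\sum_{p_i>0}\frac{p_i}{p_i+p_i'}\ge\frac{\kappa^2}{NL}\sum_{p_i>0}\frac{p_i^2}{p_i+p_i'}\ge\frac{\kappa^2}{2NL}. \tag{16}$$
Since $J\le2\omega\kappa$ by (15), it follows that
$$J/J'\le4\omega L/B. \tag{17}$$

*Step 2: lightly loaded modes.* Call mode $j$ light if $n_j\ge N/12$, and heavy otherwise. Let $e_i=\sum_{j\text{ light}}D_{ij}$ and $J_{\rm light}=\sum_ie_i$. By (5), $e_i\le24\kappa/N$.

As $a_{ij}\le1/D_{ij}$, (4) gives $D_{ij}'\ge D_{ij}/(1+24\kappa p_i')$ for light $j$. By the Cauchy–Schwarz inequality and (16),
$$J_{\rm light}^2\le J'\sum_ie_i(1+24\kappa p_i')\le J'\Big(J_{\rm light}+\frac{576\kappa^2}N\Big)\le J'\big(J_{\rm light}+1152LJ'\big).$$
Hence $J_{\rm light}\lesssim\sqrt L\,J'$.

*Step 3: heavily loaded modes.* Fix a heavy mode and drop its index. Let $T=\sum_iD_i$ and $T'=\sum_iD_i'$. We claim that
$$T/T'\lesssim1+B+B^{2/3}\omega^{1/3}. \tag{18}$$

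By (5), $T\le2BN^2/n$. By (4) and the Cauchy–Schwarz inequality, $(N-n')^2=(\sum_ix_i')^2\le2n'T'$. Therefore
$$T/T'\le16Bn'/n\qquad\text{if }n'\le N/2. \tag{19}$$
If $n'\le6n$, then $n'<N/2$, and (18) follows.

Suppose instead that $n'>6n$. Put $s=\lceil n'/3\rceil$ and $h=K-s+1$. Since $1\le d\le n<N/12$, we have $2n\le s\le n'/2<K$.

By Lemma 1, the $s$ directions $i\ge h$ have $a_i\ge a_h$ and $p_i\le p_h$. Thus
$$n\ge\sum_{i\ge h}a_iD_i\ge\frac{sa_h}{a_h+2np_h},\qquad\text{so}\qquad p_h\ge\frac{sa_h}{4n^2}.$$
For $i<h$ this gives $D_i\le2/(np_h)\le8n/(sa_h)$. For $i\ge h$ we have $D_i\le1/a_h$. Hence
$$a_hT\le s+8nN/s .$$

On the other hand, $n'=d+\sum_ia_iD_i'\le d+s+a_hT'$, so $a_hT'\ge n'/3$. Dividing the two bounds gives
$$T/T'\le\frac32+\frac{72nN}{n'^2}. \tag{20}$$
If $n'>N/2$, the right side is at most $26$. Otherwise (19) also applies, and
$$\min\Big\{\frac{Bn'}n,\frac{nN}{n'^2}\Big\}\le\Big(\frac{Bn'}n\Big)^{2/3}\Big(\frac{nN}{n'^2}\Big)^{1/3}=B^{2/3}\Big(\frac Nn\Big)^{1/3}\le B^{2/3}\omega^{1/3}.$$
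This proves (18).

*Step 4: combining the bounds.* Steps 2 and 3 give
$$J/J'\lesssim\sqrt L+B+B^{2/3}\omega^{1/3}.$$
If $L\le\omega$, this is $\lesssim L^{2/3}\omega^{1/3}$, because $B\le L$. If $L>\omega$ and $B\le\sqrt{L\omega}$, it is $\lesssim\sqrt{L\omega}$. If $L>\omega$ and $B>\sqrt{L\omega}$, then (17) gives $J/J'\le4\sqrt{L\omega}$. This proves the upper bound in (8), without using $L\le K$.

### 2) Lower bound

For $K=1$ the right side of (8) is bounded, so let $K\ge2$. Take integers $1\le u\le K/2$ and $0\le v\le K/4$, and put $\kappa_0=K+(L-1)u$. Divide the directions into three classes:

- class I has $u$ directions with $a_{i1}=\varepsilon^3$;
- class II has $K-u-v\ge K/4$ directions with $a_{i1}=\varepsilon$;
- class III has $v$ directions with $a_{i1}=d^2/(v\kappa_0)$, and is absent if $v=0$.

For $j\ge2$, set $a_{ij}=a_{i1}/\varepsilon^2$. This is a Kronecker model. We let $\varepsilon\to0$ with everything else fixed.

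*The SMI-oriented precoder.* The errors $D_{ij}$ are bounded by (15), so $x_{ij}\to1$ whenever $a_{ij}\to0$. Also $x_{ij}\le N/a_{ij}\to0$ whenever $a_{ij}\to\infty$. Hence
$$\tfrac34\kappa_0-o(1)\le\kappa\le\kappa_0+o(1).$$
By (15) again, $n_1=d+\sum_ia_{i1}D_{i1}\le3d+o(1)$.

In class II, (5) gives $\kappa p_i\to1$. Therefore $D_{i1}=x_{i1}/(q_{i1}p_i)\ge(1-o(1))\kappa/(6d)$ in that class. For small $\varepsilon$, it follows that
$$J\gtrsim K\kappa_0/d\ge KLu/d. \tag{21}$$

*The competitor.* Spread half of the power evenly over class I and the other half evenly over class II. Then $n_1'\ge d+v$. For $j\ge2$, we have $n_j'\ge N-u-o(1)\ge N/2$. Using $D_{ij}'\le\min\{1/a_{ij},\,2/(n_j'p_i')\}$, we obtain
$$J'\le\frac{4K^2}{d+v}+\frac{v^2\kappa_0}{d^2}+\frac{8Lu^2}N+o(1). \tag{22}$$

*Choice of parameters.* Take $u=\lceil\frac K4\min\{1,\sqrt{\omega/L}\}\rceil$, which is at most $K/2$. Since $L\le K$, we have $K\sqrt{\omega/L}\ge1$, so $u\asymp K\min\{1,\sqrt{\omega/L}\}$.

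If $\omega<8L$, take $v=0$. Then (22) gives $J'\lesssim K^2/d$, and (21) gives $J/J'\gtrsim Lu/K\gtrsim\sqrt{L\omega}$.

If $\omega\ge8L$, then $K\ge7N/8$. Take $v=\lfloor\frac d2(\omega/L)^{1/3}\rfloor$, which lies between $d$ and $N/8\le K/4$. Since $\kappa_0\le KL$, each term of (22) is $\lesssim N\omega^{2/3}L^{1/3}$. By (21), $J\gtrsim NL\omega$. Hence $J/J'\gtrsim L^{2/3}\omega^{1/3}$. ∎

## Appendix D: Proof of Proposition 4

The number $y_i$ minimizes
$$\frac\nu y+(y-a_i)\Big(1+\frac1y\Big)=y+\frac{\nu-a_i}y+1-a_i$$
over $y\ge a_i$. By (9), the vector $(y_i)$ therefore minimizes $\sum_i1/\tilde y_i$ over
$$\mathcal Y=\Big\{(\tilde y_i):\ \tilde y_i\ge a_i,\ \ \sum_i(\tilde y_i-a_i)\Big(1+\frac1{\tilde y_i}\Big)\le N\Big\}.$$

For any competitor, put $\tilde y_i=a_i+\theta x_i'/D_i'$, so that $\theta/D_i'\le\tilde y_i\le1/D_i'$. By (4), $\sum_i(\tilde y_i-a_i)\le N-\sum_ix_i'$. Also $(\tilde y_i-a_i)/\tilde y_i\le x_i'$. Thus $(\tilde y_i)\in\mathcal Y$, and
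$$\sum_i\frac1{y_i}\le\sum_i\frac1{\tilde y_i}\le\frac{J'}\theta .$$

For the powers in (9), the number $\bar n=\sum_l(y_l-a_l)$ solves the equation of Proposition 1(b), and $\bar D_i=1/y_i$. By (3),
$$J(\mathbf F^\star)\le\theta^{-2}\sum_i\frac1{y_i}\le\theta^{-3}J'. \qquad\blacksquare$$

## References

[1] L. Xie, F. Liu, Z. Xie, Z. Jiang, and S. Song, "Sensing mutual information with random signals in Gaussian channels," arXiv:2311.07081, 2023.

[2] Y. Yang and R. S. Blum, "MIMO radar waveform design based on mutual information and minimum mean-square error estimation," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 43, no. 1, 2007.

[3] W. Zhang and L. Yang, "Communications-inspired sensing: A case study on waveform design," *IEEE Trans. Signal Process.*, vol. 58, no. 2, 2010.

[4] Y. Xiong, F. Liu, Y. Cui, W. Yuan, T. X. Han, and G. Caire, "On the fundamental tradeoff of integrated sensing and communications under Gaussian channels," arXiv:2204.06938, 2022.

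[5] F. Liu, Y. Xiong, K. Wan, T. X. Han, and G. Caire, "Deterministic-random tradeoff of integrated sensing and communications in Gaussian channels: A rate-distortion perspective," arXiv:2212.10897, 2022.

[6] L. Xie, F. Liu, J. Luo, and S. Song, "Sensing mutual information with random signals in Gaussian channels: Bridging sensing and communication metrics," arXiv:2402.03919, 2024.

[7] S. Lu, F. Liu, F. Dong, Y. Xiong, J. Xu, Y.-F. Liu, and S. Jin, "Random ISAC signals deserve dedicated precoding," arXiv:2311.01822, 2023.

[8] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

[9] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

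[10] S. A. Jafar and A. Goldsmith, "Transmitter optimization and optimality of beamforming for multiple antenna systems," *IEEE Trans. Wireless Commun.*, vol. 3, no. 4, 2004.

[11] A. M. Tulino, A. Lozano, and S. Verdú, "Capacity-achieving input covariance for single-user multi-antenna channels," *IEEE Trans. Wireless Commun.*, vol. 5, no. 3, 2006.

[12] S. G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, vol. 10, 2000.
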